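# Shrinkage estimation for convex sets without a variance estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal mean is to be estimated under a convex constraint from one observation vector, when the common variance is unknown and no independent estimator of it is available. For polyhedral cones, the residual of the constrained fit can calibrate shrinkage towards a target without increasing mean squared error. This remains true for every spherically symmetric error density with finite variance. When there are $m$ linearly independent constraints and the target turns $\ell$ of them into equalities, such shrinkage can dominate the maximum likelihood estimator for all variances if and only if $\ell\ge3$ and $m\ge4$. For normal errors, admissibility is then settled for every non-empty closed convex set in $\mathbb R^n$. The maximum likelihood estimator is admissible exactly on the whole space, affine subspaces of dimension at most two, half-spaces with $n\le3$, and slabs with $n\le2$. For general sets the dominating estimator is obtained by an existence argument.

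*Keywords:* Admissibility; Degrees of freedom; Isotonic regression; Projections; Spherical symmetry; Target estimator; Unknown variance

## 1. Introduction

Suppose that $y\sim \mathrm{Normal}(\theta,\sigma^2I_n)$, where $\theta$ lies in a known non-empty closed convex set $\Omega\subseteq\mathbb R^n$, and let $\tilde\theta$ be the point of $\Omega$ nearest to $y$. This is the maximum likelihood estimator, and it can be computed without knowing $\sigma$. For cones defined by linearly independent constraints, Amirdjanova and Woodroofe (2004) reduced its mean squared error by moving it towards a target $\tilde\theta^\circ$. Their estimators require either $\sigma^2$ or an independent chi-squared estimator of $\sigma^2$. The purpose here is to remove that requirement, and then the restriction on $\Omega$.

It is shown first that the residual $y-\tilde\theta$ can supply the scale. This gives explicit estimators for all polyhedral cones that are never worse than $\tilde\theta$ for $\theta\in\Omega$, under any spherically symmetric error density with finite variance. For the cones and targets of Amirdjanova and Woodroofe and normal errors, the improvement is strict in every case covered by their theorem except that of exactly three constraints. In that case no shrinkage towards their target can succeed without knowledge of $\sigma$.

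The second main result lists all closed convex sets on which $\tilde\theta$ is admissible in the normal model with $\sigma$ unknown. They are $\mathbb R^n$, affine subspaces of dimension at most two, half-spaces with $n\le3$, and slabs with $n\le2$. On any other set, including every proper subset of dimension at least three when $n\ge4$, a single estimator has strictly smaller risk at every $\theta\in\Omega$ and $\sigma>0$. In this generality the estimator is not explicit.

Isotonic regression with one observation per design point is the leading example, since it provides no independent estimator of the variance. For $n\ge5$, the isotonic fit is improved by an explicit scale equivariant rule that shrinks towards a fit with a flattened end. If the target is the grand mean, the normal risk at constant signals falls from about $\sigma^2\log n$ to at most $[3+o(1)]\sigma^2$.

Sections 2 and 3 collect facts about projections and targets. The explicit estimators are in Section 4 and the classification is in Section 5. Earlier work on shrinkage and polyhedra includes Bock (1982), Sengupta and Sen (1991), Ouassou and Strawderman (2002), and Tsukuma and Kubokawa (2008). The closest extensions are those of Kuriki and Takemura (2000), to cones with piecewise smooth boundaries, and Fourdrinier et al. (2006), to spherically symmetric errors. In this literature the scale is known or is estimated from a separate residual vector. Meyer and Woodroofe (2000) studied $\|y-\tilde\theta\|^2$ as a basis for estimating $\sigma^2$. For known $\sigma$, inadmissibility of restricted maximum likelihood estimators is classical; see Brown (1971), Charras and van Eeden (1991), and Marchand and Perron (2001). That does not decide the present question. On a bounded interval, for instance, $\tilde\theta$ is inadmissible for each known $\sigma$ but turns out to be admissible when $\sigma$ is unknown.

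## 2. Preliminaries

Write $z=y-\tilde\theta$, $s=\|z\|$, $U=\mathbb R^n\setminus\Omega$, and $u=z/s$ on $U$. The following facts are standard. The maps $\tilde\theta$ and $z$ are 1-Lipschitz, $z=\nabla(s^2/2)$, and

$$\langle\tilde\theta-\theta,u\rangle\ge0,\qquad\text{equivalently}\qquad\langle y-\theta,u\rangle\ge s,\tag{1}$$

for $\theta\in\Omega$ and $y\in U$. Every point of the normal ray $\{\tilde\theta+tu:t\ge0\}$ has projection $\tilde\theta$. Let $L$ be the largest linear subspace for which $\Omega+L=\Omega$. A *slab* is the closed region between two distinct parallel hyperplanes.

The $\mathrm{Normal}(0,\sigma^2I_n)$ density is denoted by $\phi_\sigma$, and expectation in the normal model by $E_{\theta,\sigma}$. Estimators are functions of $y$ alone. Domination and admissibility refer to squared error and the parameter space $\Omega\times(0,\infty)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

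**Lemma 1.** *If the normal risk of $\tilde\theta-h$ is nowhere larger than that of $\tilde\theta$, then $h=0$ almost everywhere on $\Omega$. Moreover, for all $\theta\in\Omega$ and $\sigma>0$, $E_{\theta,\sigma}\|h\|^2\le4n\sigma^2$ and*

$$E_{\theta,\sigma}\|h\|^2\le2E_{\theta,\sigma}\langle\tilde\theta-\theta,h\rangle.\tag{2}$$

**Proof.** Since $\|\tilde\theta-\theta\|\le\|y-\theta\|$, both risks are at most $n\sigma^2$. The triangle inequality gives the first bound, and expanding the loss gives (2). Integrate the first bound over $\theta$ in an open ball $G\subseteq\Omega$ and let $\sigma\to0$. By Fatou's Lemma, $\int_G\|h\|^2dy=0$. The boundary of $\Omega$ is a null set. □

**Lemma 2.** *Suppose that $\dim L\le n-2$ and that $\Omega$ is not an affine subspace. Then $U$ is connected. Moreover, there are $x_0\in\partial\Omega$, an outer unit normal $u_0$ at $x_0$, and $c_0,t_0\in(0,1]$ such that for each $0<t\le t_0$ some $x_t\in\partial\Omega$ satisfies*

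$$\|x_t-x_0\|=t\quad\text{and}\quad\langle x_0-x_t,u_0\rangle\ge c_0t^2.\tag{3}$$

**Proof.** The set $U$ is the union of the open half-spaces that miss $\Omega$. Their normals span $L^\perp$ and so are not all parallel. Any two half-spaces with non-parallel normals meet, and connectedness follows.

The set $\Omega_0=\Omega\cap L^\perp$ contains no line and has more than one point. So there is a unit vector $e\in L^\perp$ that has positive inner product with every non-zero recession direction of $\Omega_0$. Then $\langle e,\cdot\rangle$ has a minimum $\alpha$ on $\Omega_0$, and $K=\{x\in\Omega_0:\langle e,x\rangle\le\alpha+1\}$ is compact.

Let $x_0$ minimize $\langle e,x\rangle-\eta\|x\|^2$ on $K$. For small $\eta>0$, $\langle e,x_0\rangle<\alpha+1$, so that $K$ is a neighborhood of $x_0$ in $\Omega_0$, and $0<\|2\eta x_0-e\|<2$. Minimality says that

$$\langle x_0-x,\,2\eta x_0-e\rangle\ge\eta\|x-x_0\|^2,\qquad x\in K.$$

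Thus $2\eta x_0-e$ is an outer normal; let $u_0$ be its direction. The sphere of radius $t$ about $x_0$ in $L^\perp$ is connected. For small $t$ it contains a point of $\Omega_0$, as well as $x_0+tu_0\notin\Omega$. It therefore contains a boundary point $x_t\in K$, and (3) holds with $c_0=\eta/2$. □

## 3. Target estimators

In this section $\Omega$ is a polyhedron. Call an affine map $T$ of $\mathbb R^n$ a *target map* if $T\circ T=T$ and

$$Tx+t(x-Tx)\in\Omega\qquad\text{for all }x\in\Omega,\ t\ge0.\tag{4}$$

Put $\tilde\theta^\circ=T\tilde\theta$ and $V=\tilde\theta-\tilde\theta^\circ$. Orthogonal projection onto $L$ is a target map for every polyhedral cone, whatever the number of constraints. Orthogonal projection onto $L^\perp$ is one for every polyhedron.

Let $F$ be the face of $\Omega$ whose relative interior, $\operatorname{ri}F$, contains $\tilde\theta$. Two degrees of freedom are attached to it,

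$$D=\dim\{x-Tx:x\in F\}\quad\text{and}\quad r=n-\dim F.$$

**Example** (*Linearly independent constraints*). Amirdjanova and Woodroofe (2004) consider

$$\Omega=\{x:\langle\gamma_j,x\rangle\ge0,\ j=1,\dots,m\},\qquad T\Big(\sum_{j=1}^nc_j\delta_j\Big)=\sum_{j>\ell}c_j\delta_j.\tag{5}$$

Here $1\le\ell\le m$, the $\gamma_j$ are linearly independent, $\delta_1,\dots,\delta_m$ is the dual basis of their span, and $\delta_{m+1},\dots,\delta_n$ is a basis of $L$. In these coordinates $\Omega=\{c_1,\dots,c_m\ge0\}$, so (4) holds. The number of constraints active at $\tilde\theta$ is $r$, and $D$ is the number of inactive constraints among the first $\ell$. A face with $D\ge3$ and $r\ge1$ exists exactly when $\ell\ge3$ and $m\ge4$.

**Lemma 3.** *Let $F$ be a face with $D,r\ge1$. Up to a null set, $\{y:\tilde\theta\in\operatorname{ri}F\}$ is a disjoint union of quadrants*

$$\{x+t\omega+su:\ t,s>0\},\tag{6}$$

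*on which $\tilde\theta^\circ=x$, $V=t\omega$ and $z=su$. The unit vectors $\omega$ and $u$ are orthogonal, and Lebesgue measure has the form $t^{D-1}s^{r-1}\,dt\,ds\,\nu(dx,d\omega,du)$.*

**Proof.** The set is the orthogonal sum of $\operatorname{ri}F$ and the normal cone of $F$, which has dimension $r$. A point of $\operatorname{ri}F$ that is not fixed by $T$ is interior to its half-line (4). That half-line therefore lies in $F$, and its points with $t>0$ lie in $\operatorname{ri}F$.

It follows that $T$ maps the affine hull $A$ of $F$ into itself. Since $T$ is idempotent, $A$ is the direct sum of $TA$ and the $D$-dimensional linear space $\{x-Tx:x\in A\}$. This decomposition has a constant Jacobian. Now use polar coordinates in the latter space and in the normal cone. □

## 4. Shrinkage estimation

Let $g:(0,\infty)\to[0,2]$ be non-decreasing; it may depend on $(D,r)$. Define

$$\hat\theta=\tilde\theta^\circ+\Big[1-\frac{(D-2)_+}{r+2}\,\frac{g(Z)}{Z}\Big](\tilde\theta-\tilde\theta^\circ),\qquad Z=\frac{\|\tilde\theta-\tilde\theta^\circ\|^2}{\|y-\tilde\theta\|^2},\tag{7}$$

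with $\hat\theta=\tilde\theta$ if $V=0$ or $s=0$. Choosing $g(Z)=\min\{1,(r+2)Z/(D-2)\}$ for $D\ge3$ gives the *positive-part rule*, which takes values in $\Omega$.

Suppose that $y$ has a density $f(\|y-\theta\|^2)$ with finite second moment, and let

$$q(y)=\frac12\int_{\|y-\theta\|^2}^\infty f(w)\,dw.$$

For normal errors, $q(y)=\sigma^2\phi_\sigma(y-\theta)$. Integration by parts against $q$ is a standard device (Berger, 1975), and the robustness of shrinkage rules that use a separate residual vector goes back to Cellier et al. (1989). The additional observation here is that (1) makes the constrained residual err in the safe direction.

**Theorem 1.** *Let $\Omega$ be a polyhedron and $T$ a target map. For every such $f$ and $g$ and every $\theta\in\Omega$,*

$$E\|\hat\theta-\theta\|^2+\int_{\{V\ne0,\ s>0\}}\frac{(D-2)_+^2}{r+2}\,\frac{g(Z)[2-g(Z)]}{Z}\,q(y)\,dy\ \le\ E\|\tilde\theta-\theta\|^2.\tag{8}$$

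*The integral is positive for every $\theta\in\Omega$ if the errors have unbounded support and, for some face, $D\ge3$, $r\ge1$ and $0<g<2$ on an interval.*

**Proof.** All three terms of (8) are integrals of non-negative functions and are linear in $f$. The normalization of $f$ will not be used. By monotone convergence, it suffices to treat bounded $f$.

The two estimators agree on faces with $D\le2$ or $r=0$. By Lemma 3 and Tonelli's Theorem, it remains to prove (8) on a single quadrant (6) with $D\ge3$ and $r\ge1$, for the measure $t^{D-1}s^{r-1}dt\,ds$. Since $D+r\le n$, the moment assumption makes the integrals below finite. It also gives $\|y\|^nq(y)\to0$ as $\|y\|\to\infty$, so there are no boundary terms.

Let $b=(D-2)/(r+2)$ and $g=g(t^2/s^2)$. On the quadrant, $\tilde\theta-\hat\theta=bs^2g\,\omega/t$. Since $\omega\perp u$,

$$\|\tilde\theta-\theta\|^2-\|\hat\theta-\theta\|^2=\frac{2bs^2g}{t}\langle y-\theta,\omega\rangle-\frac{b^2s^4g^2}{t^2}.\tag{9}$$

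Now $\partial q/\partial t=-\langle y-\theta,\omega\rangle f$, and $g$ is non-decreasing in $t$. So, for fixed $s$,

$$\int_0^\infty gt^{D-2}\langle y-\theta,\omega\rangle f\,dt=\int_0^\infty q\,d(gt^{D-2})\ge(D-2)\int_0^\infty gt^{D-3}q\,dt.$$

Next, $\partial q/\partial s=-\langle y-\theta,u\rangle f\le-sf$ by (1), and $g$ is non-increasing in $s$. So, for fixed $t$,

$$\int_0^\infty g^2s^{r+3}f\,ds\le\int_0^\infty q\,d(g^2s^{r+2})\le(r+2)\int_0^\infty g^2s^{r+1}q\,ds.$$

The integral of (9) against $f\,t^{D-1}s^{r-1}dt\,ds$ is therefore at least

$$\iint\big[2b(D-2)g-b^2(r+2)g^2\big]t^{D-3}s^{r+1}q\,dt\,ds=\frac{(D-2)^2}{r+2}\iint\frac{g(2-g)}{Z}\,q\,t^{D-1}s^{r-1}dt\,ds.$$

This proves (8). If the errors have unbounded support, then $q>0$ everywhere, and the last assertion follows. □

**Example** (*Monotone regression*). Take $m=n-1$ and $\langle\gamma_j,x\rangle=x_{j+1}-x_j$ in (5). The target raises the first $\ell$ fitted values to $\tilde\theta_{\ell+1}$ and then restores the overall mean. Here $n-r$ is the number of distinct fitted values, and $D$ is the number of jumps among the first $\ell+1$ coordinates. For $n\ge5$, $\ell\ge3$ and normal errors, the positive-part rule is strictly better than $\tilde\theta$ at every non-decreasing $\theta$ and every $\sigma$.

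To see the size of the gain, let $\ell=n-1$ and let $\theta$ be constant. By Lemma 3, $\|V\|^2/\sigma^2$ and $s^2/\sigma^2$ are independent $\chi^2_D$ and $\chi^2_r$ variables given the face, and $r=n-1-D$. For $D\ge3$ and $g=1$, a direct calculation gives

$$E\big[\|\hat\theta-\tilde\theta^\circ\|^2\mid F\big]=\sigma^2\Big[2+\frac{2(D-2)}{r+2}\Big].$$

Taking the positive part only decreases this, and the grand mean adds $\sigma^2$ to the risk. The variable $D+1$ is distributed as the number of cycles of a random permutation (Robertson et al., 1988, Chapter 2), so $E(D+1)=\sum_{j\le n}1/j$ and $E2^{D+1}=n+1$. Thus, for the positive-part rule,

$$E\|\tilde\theta-\theta\|^2=\sigma^2\sum_{j=1}^n\frac1j,\qquad E\|\hat\theta-\theta\|^2\le\sigma^2\Big[3+2E\frac{(D-2)_+}{n+1-D}\Big]=\sigma^2\Big[3+O\Big(\frac{\log n}{n}\Big)\Big].$$

The last step follows by splitting the expectation at $D=n/2$.

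The dimension conditions cannot be weakened, however the amount of shrinkage is chosen.

**Theorem 2.** *Let $\Omega$ and $T$ be as in (5), and let the errors be normal with $\sigma$ unknown. There is a measurable $\lambda(y)\ge0$ for which $\tilde\theta-\lambda(y)(\tilde\theta-\tilde\theta^\circ)$ dominates $\tilde\theta$ if and only if $\ell\ge3$ and $m\ge4$.*

**Proof.** Sufficiency follows from Theorem 1. In the remaining cases $\ell\le2$ or $\ell=m=3$. Suppose that $h=\lambda V$ satisfies the hypothesis of Lemma 1, and take $\sigma=1$. The method of Blyth (1951) will show that $h=0$.

Write $\theta=\sum c_j\delta_j$ and $w=(c_1^2+\dots+c_\ell^2)^{1/2}$, and let

$$\psi_k(w)=\min\{1,(1-\log w/\log k)_+\}.$$

Integrals in $dc$ extend over $[0,\infty)^\ell\times[0,1]^{n-\ell}$. Observe that $h=\sum_{j\le\ell}h_j\delta_j$ with $0\le h_j\le C\|h\|$, and that $\langle y-\theta,\delta_j\rangle\phi_1(y-\theta)=\partial\phi_1(y-\theta)/\partial c_j$. On integrating by parts, the boundary terms at $c_j=0$ are non-positive, and so

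$$\int\langle y-\theta,h\rangle\phi_1(y-\theta)\psi_k^2\,dc\le C\|h\|\int\phi_1(y-\theta)\psi_k|\psi_k'|\,dc.$$

Also $\langle z,h\rangle=0$, and $h$ vanishes almost everywhere on $\Omega$. Hence (2) and the Cauchy–Schwarz Inequality give

$$\int\psi_k^2\,E_{\theta,1}\|h\|^2\,dc\le C\int(\psi_k')^2\,P_{\theta,1}(y\notin\Omega)\,dc,$$

the left side being finite by Lemma 1.

If $\ell\le2$, the right side is $O(1/\log k)$. If $\ell=m=3$, then $P_{\theta,1}(y\notin\Omega)\le\sum_{j=1}^3\exp\{-c_j^2/(2\|\gamma_j\|^2)\}$. The integral of this bound over the sphere of radius $w$ in $\mathbb R^3$ is $O(w)$, so the right side is again $O(1/\log k)$. Letting $k\to\infty$ shows that $h=0$ almost everywhere. □

**Remarks.** (1) A separate residual vector of length $k$ can be included by replacing $\Omega$ with $\Omega\times\{0\}\subseteq\mathbb R^{n+k}$. Then (7) pools the two residual sums of squares.

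(2) With $\sigma$ known, the inequality of Amirdjanova and Woodroofe holds for all $\theta\in\mathbb R^n$. With $\sigma$ unknown, no $\Omega$-valued estimator $\delta$ other than $\tilde\theta$ has this property. Indeed, integrating the risk inequality over $\theta$ in a ball $G$ and letting $\sigma\to0$ gives $\int_G\|\delta-y\|^2dy\le\int_Gs^2dy$, which forces $\delta=\tilde\theta$ almost everywhere.

(3) For the target $0$, the construction extends to any closed convex cone. The idea of averaging over dimensions is taken from Kuriki and Takemura (2000), and the decomposition below is a local form of the conic Steiner formula (McCoy and Tropp, 2014). The derivative $J$ of $\tilde\theta$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$. So

$$\det[aJ+b(I_n-J)]=\sum_{k=0}^nw_k(y)a^kb^{n-k}$$

defines weights $w_k\ge0$ with sum one. Let $d\mu_k=w_k\,dy$. The Lipschitz maps $\Psi_{a,b}(y)=a\tilde\theta+bz$, $a,b>0$, form a group, and $\Psi_{a,b}A$ has volume $\sum a^kb^{n-k}\mu_k(A)$. Composing two of them and comparing coefficients gives $\mu_k(\Psi_{a,b}A)=a^kb^{n-k}\mu_k(A)$. Hence, for $3\le k\le n-1$, the restriction of $\mu_k$ to $\{\tilde\theta\ne0,z\ne0\}$ has the form in Lemma 3, with $x=0$, $D=k$ and $r=n-k$.

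For these $k$, let $\hat\theta_k$ be (7) with $\tilde\theta^\circ=0$, $D=k$ and $r=n-k$. For other $k$, let $\hat\theta_k=\tilde\theta$. The proof of Theorem 1 applies to each $\mu_k$. By convexity of the loss, $\sum w_k\hat\theta_k$ is never worse than $\tilde\theta$ for $\theta\in\Omega$.

## 5. Admissibility

Now let $\Omega$ be any non-empty closed convex set, and let the errors be normal. For a finitely supported prior $\pi$ on $\Omega\times(0,\infty)$, let

$$p(y)=\int\phi_\sigma(y-\theta)\,d\pi,\qquad v(y)=\int[\tilde\theta(y)-\theta]\,\phi_\sigma(y-\theta)\,d\pi,\qquad B=\int\frac{\|v\|^2}{p}\,dy.$$

The posterior mean is $\tilde\theta-v/p$, so $B$ is the excess of the Bayes risk of $\tilde\theta$ over the minimal Bayes risk. The first lemma is a version of the duality argument of Stein (1955).

**Lemma 4.** *Let $w(\theta,\sigma)\ge0$. If $B\ge\int w\,d\pi$ for every finitely supported prior, then there is an estimator $\delta$ for which*

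$$E_{\theta,\sigma}\|\delta-\theta\|^2\le E_{\theta,\sigma}\|\tilde\theta-\theta\|^2-w(\theta,\sigma)\qquad\text{for all }\theta\in\Omega,\ \sigma>0.$$

**Proof.** Let $\Delta(\delta;\theta,\sigma)$ be the left side minus the right side, and fix $\theta_0\in\Omega$. For $\varepsilon>0$, consider the sets $\{\delta:\Delta(\delta;\theta,\sigma)\le\varepsilon\}$ in $L^2(P_{\theta_0,1};\mathbb R^n)$. They are convex, and they are closed by Fatou's Lemma, since all the distributions are equivalent. So they are weakly closed, and those with $(\theta,\sigma)=(\theta_0,1)$ are weakly compact. It suffices to verify the finite intersection property.

Let $S$ be a finite set of parameters containing $(\theta_0,1)$. The vectors in $\mathbb R^S$ that lie coordinatewise above $\Delta(\delta;\cdot)$ for some $\delta$ form a convex set. If this set missed $(-\infty,\varepsilon)^S$, a separating hyperplane would give a prior on $S$ with $\int\Delta(\delta;\cdot)\,d\pi\ge\varepsilon$ for all $\delta$. But for the posterior mean this integral is $\int w\,d\pi-B\le0$. □

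For the next two lemmas, suppose that $\Omega$ is as in Lemma 2. Constants may depend on $\Omega$, but not on $\pi$ or on the parameter $R$ introduced below. The aim is to bound $p$ at one fixed point by a multiple of $B$. The bend (3) will control $p$ near $x_0$, and this control will be carried along surfaces parallel to $\partial\Omega$ by means of $M(y)=\int\sigma^2\phi_\sigma(y-\theta)\,d\pi$. Differentiation shows that

$$\nabla M=-v-pz\qquad\text{and}\qquad\nabla^2M\succeq-pI_n.\tag{10}$$

Let $\Sigma=\{y:s(y)=1\}$ and $\zeta_0=x_0+u_0\in\Sigma$. The map $\zeta(y)=\tilde\theta+u$ from $U$ onto $\Sigma$ is locally Lipschitz, and $U$ is connected. So any two points of $\Sigma$ are joined by a rectifiable path in $\Sigma$. Let $\rho(y)$ be the infimum of the lengths of such paths from $\zeta_0$ to $\zeta(y)$, and put

$$N(y)=\rho(y)+s(y)+1/s(y),\qquad y\in U.$$

On the ball of radius $s(y)/2$ about $y$, the Lipschitz constant of $\zeta$ is at most $1+2/s(y)$, so $\rho\le\rho(y)+s(y)/2+1$ there. Thus $\rho$ is bounded on compact subsets of $U$, and

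$$N(y')\le3N(y)\qquad\text{if }\|y'-y\|\le s(y)/2.\tag{11}$$

For $R\ge2$, let

$$a(R)=B+\sup\{p(y):y\in U,\ N(y)\le R\}.$$

This function is non-decreasing and bounded, and $a(2)\ge p(\zeta_0)>0$.

**Lemma 5.** *If $N(y)\le R$ and $a\ge a(9R)$, then $\|v(y)\|\le CR^{n/2}a\,(B/a)^{1/(n+2)}$.*

**Proof.** First consider any $y\in U$, and let $y'=y-su/4+w$, where $\|w\|=s/4$. By (1),

$$\|y'-\theta\|^2\le\|y-\theta\|^2+2\langle y-\theta,w\rangle,\qquad\theta\in\Omega.$$

Using $e^{-x}\ge1-x$ and integrating against $\pi$ gives $p(y')\ge p(y)+\langle\nabla p(y),w\rangle$. Choosing $w$ parallel to $\nabla p(y)$ and using (11),

$$s\|\nabla p(y)\|\le4a(3N(y)).$$

Now let $N(y)\le R$. On the ball of radius $s(y)/2$ about $y$, it follows that $p\le a$ and that $pz$ has Lipschitz constant at most $5a$. By (10), for $y'$ in this ball,

$$\langle v(y')-v(y),\,y'-y\rangle\le6a\|y'-y\|^2.$$

Let $0<t\le1/(2R)$. Consider the sector of points $y'$ with $0<\|y'-y\|\le t$ and $\langle v(y),y'-y\rangle\le-\frac12\|v(y)\|\|y'-y\|$. Its volume is at least $ct^n$, and on it $\|v(y)\|\le2\|v(y')\|+12at$. The integral of $\|v\|^2$ over the sector is at most $aB$. Averaging therefore gives

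$$\|v(y)\|\le Ct^{-n/2}(aB)^{1/2}+12at.$$

Take $t=(B/a)^{1/(n+2)}/(2R)$, or let $t\to0$ if $B=0$. □

**Lemma 6.** *There is a $c>0$ for which $B\ge c\,p(\zeta_0)$ for every finitely supported prior.*

**Proof.** Fix $R\ge2$ and $y$ with $N(y)\le R$. Put $t=t_0/(3R)$, so that $3t\le\min\{1,s(y)\}$. Let $x_t$ be as in (3), let $u_t$ be an outer unit normal at $x_t$, and define

$$y_0=x_0+tu_0,\qquad\bar y=x_t+tu_t,\qquad y_1=\bar y+\tfrac16(\bar y-y_0),\qquad y_2=x_t+2tu_t.$$

Then $\|\bar y-y_0\|\le3t$ and $\|y_1-\bar y\|\le t/2$.

The points $x_t+u_t$ lie in a fixed compact subset of $\Sigma$. So there is a path $\Gamma$ in $\Sigma$ of length at most $CR$ that runs from $\zeta(y)$ through $\zeta_0$ to $x_t+u_t$. For $\xi\in\Sigma$ and $0<\tau\le1$, let $\Phi_\tau(\xi)=(1-\tau)\tilde\theta(\xi)+\tau\xi$. This map is 1-Lipschitz and sends $\Sigma$ to $\{s=\tau\}$.

By the definition of $N$ and (11), $N\le CR$ at $y_0,y_1,y_2$ and on $\Phi_\tau(\Gamma)$ for $2t\le\tau\le3t$. Let $a=a(C_1R)$ for a sufficiently large constant $C_1$, and let $\varepsilon=(B/a)^{1/(n+2)}\le1$. By Lemma 5, at all these points

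$$p\le a\qquad\text{and}\qquad\|v\|\le W:=CR^{n/2}a\varepsilon.$$

*A bound at $y_2$.* Since $\bar y=(y_0+6y_1)/7$, every $\theta\in\Omega$ satisfies

$$\tfrac17\|y_0-\theta\|^2+\tfrac67\|y_1-\theta\|^2=\|\bar y-\theta\|^2+\tfrac16\|\bar y-y_0\|^2\le\|\bar y-\theta\|^2+3t^2\le\|y_2-\theta\|^2,$$

where the last step uses (1) at $\bar y$. Hence $\phi_\sigma(y_2-\theta)\le\phi_\sigma(y_0-\theta)^{1/7}\phi_\sigma(y_1-\theta)^{6/7}$ for every $\sigma$. Let

$$H(y')=\int\langle x_0-\theta,u_0\rangle\,\phi_\sigma(y'-\theta)\,d\pi=\langle x_0-\tilde\theta(y'),u_0\rangle\,p(y')+\langle v(y'),u_0\rangle.$$

The integrand is non-negative, so Hölder's Inequality gives $H(y_2)\le H(y_0)^{1/7}H(y_1)^{6/7}$. Here $H(y_0)\le W$, because $\tilde\theta(y_0)=x_0$. Also $H(y_1)\le a+W$, because $\|\tilde\theta(y_1)-x_0\|\le3t/2\le1$. Finally, $H(y_2)\ge c_0t^2p(y_2)-W$ by (3). Therefore

$$p(y_2)\le CR^{2+n/2}a\,\varepsilon^{1/7}.\tag{12}$$

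*Transfer to $y$.* Let $G(\xi)=M(\Phi_{2t}\xi)-M(\Phi_{3t}\xi)$ for $\xi\in\Gamma$. Along a path on which $s$ is constant, $z$ is orthogonal to the tangent. So (10) shows that the values of $G$ at the two ends of $\Gamma$ differ by at most $CRW$. Integrating (10) along a normal ray gives

$$\Big|G(\xi)-\int_{2t}^{3t}\tau\,p(\Phi_\tau\xi)\,d\tau\Big|\le tW.$$

By (1), $p$ decreases along normal rays. The integral is therefore at least $\frac52t^2p(y)$ when $\xi=\zeta(y)$, and at most $\frac52t^2p(y_2)$ when $\xi=x_t+u_t$. It follows that

$$p(y)\le p(y_2)+CR^3W.\tag{13}$$

*Conclusion.* Let $\kappa=1/[7(n+2)]$ and $d=(3+n/2)/\kappa$. Combine (12) and (13), take the supremum over $y$, and use $B\le B^\kappa a^{1-\kappa}$. The result is

$$a(R)\le CR^{d\kappa}B^\kappa a(C_1R)^{1-\kappa},\qquad R\ge2.$$

The number $A=\sup_{R\ge2}R^{-d}a(R)$ is finite and positive, and the last display gives $A\le CB^\kappa A^{1-\kappa}$. Thus $A\le CB$, and $p(\zeta_0)\le2^dA\le CB$. □

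**Theorem 3.** *Let $\Omega\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $y\sim\mathrm{Normal}(\theta,\sigma^2I_n)$, with $\theta\in\Omega$ and $\sigma>0$ unknown. Then $\tilde\theta$ is admissible if and only if $\Omega$ is*

1. *the whole space;*
2. *an affine subspace of dimension at most two;*
3. *a half-space, with $n\le3$; or*
4. *a slab, with $n\le2$.*

*In every other case there is an $\Omega$-valued estimator $\delta(y)$ for which $E_{\theta,\sigma}\|\delta-\theta\|^2<E_{\theta,\sigma}\|\tilde\theta-\theta\|^2$ for all $\theta\in\Omega$ and $\sigma>0$.*

**Proof.** Projecting an estimator onto $\Omega$ does not increase its loss, so the requirement that $\delta$ be $\Omega$-valued can be ignored.

*Inadmissible cases.* If $\Omega$ is as in Lemma 2, apply Lemmas 4 and 6 with $w(\theta,\sigma)=c\,\phi_\sigma(\zeta_0-\theta)>0$. Any other $\Omega$ is an affine subspace, a half-space or a slab. If such a set is proper and $\dim L\ge3$, apply Theorem 1 with $g=1$ and $T$ the projection onto $L^\perp$, for which $D=\dim L$. The only unlisted case left is a slab in $\mathbb R^3$.

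After a similarity transformation, this slab is $\mathbb R^2\times[0,1]$. Write $y=(\xi,\eta)$ and $\theta=(\mu,\nu)$, with $\xi,\mu\in\mathbb R^2$, and let

$$b=(e^2+\|\xi\|^2)^{1/2},\qquad A(\xi)=\Big(2-\frac1{\log b}\Big)\frac{\xi}{b^2},\qquad w=\min\{s,1\}^6.$$

Then $\|A\|\le2/b$ and

$$\operatorname{div}A=\Big(2-\frac1{\log b}\Big)\frac{2e^2}{b^4}+\frac{\|\xi\|^2}{b^4\log^2b}\ge\frac1{b^2\log^2b}.$$

Take $h=\varepsilon w\cdot\big(A,\ \operatorname{sign}(\eta-\tfrac12)/b\big)$. The vector $\xi$ is independent of $\eta$, and $w$ depends only on $\eta$. By Stein's Identity, the risk of $\tilde\theta$ exceeds that of $\tilde\theta-h$ by at least

$$\varepsilon\,E\Big\{\frac1{b^2}\Big[\frac{2\sigma^2E(w)}{\log^2b}+2\beta b-5\varepsilon E(w^2)\Big]\Big\},\tag{14}$$

where

$$\beta=\nu E(w;\eta<0)+(1-\nu)E(w;\eta>1)\ge P(\eta-\nu\ge2)\ge c\,e^{-4/\sigma^2}.$$

The density $k$ of $s$ on $(0,\infty)$ satisfies $\sigma^2k'(s)\le-sk(s)$. Integration by parts then gives $E(s^{j+2}w)\le(j+7)\sigma^2E(s^jw)$ for $j=0,2,4$. Hence

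$$E(w^2)\le E(s^6w)\le693\,\sigma^6E(w).$$

If $\log b\le4/\sigma^2$, the first term in the brackets of (14) is at least $\sigma^6E(w)/8\ge cE(w^2)$. If $\log b>4/\sigma^2$, the second term is at least $c\ge cE(w^2)$. These constants are absolute. So, for one sufficiently small $\varepsilon>0$, (14) is positive for all $\theta\in\Omega$ and $\sigma>0$.

*Admissible cases.* Let $h$ satisfy the hypothesis of Lemma 1. It must be shown that $h=0$ almost everywhere. In case 1 this is part of that lemma.

In case 2, $\tilde\theta$ is sufficient for each fixed $\sigma$, and the usual estimator of a normal mean of dimension at most two is admissible (Blyth, 1951; Stein, 1956). Strict convexity of the loss then gives $h=0$.

In case 3, $h$ vanishes on $\Omega$. Outside $\Omega$, $\tilde\theta$ equals the projection $Py$ onto the bounding hyperplane. So $Py-h$ is no worse than $Py$ for $\theta$ in that hyperplane, and case 2 applies.

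In case 4, take $\Omega=\mathbb R\times[0,1]$, $y=(\xi,\eta)$ and $\theta=(\mu,\nu)$. For $n=1$ the same argument applies with $\xi$ omitted. Suppose that $\{h\ne0\}$ has positive measure, and let $s_0$ be the essential infimum of $s$ on this set. After a reflection, if necessary, there is a bounded set $G\subseteq\{\eta<0\}$ of positive measure on which $h\ne0$ and $s^2\le s_0^2+\frac14$.

For $\sigma<1$, put $\tau=\exp\{1/(4\sigma^2)\}$, and give $\theta$ the prior under which $\nu=0$ and $\mu\sim\mathrm{Normal}(0,\tau^2-\sigma^2)$. Let $E$ refer to the joint distribution of $\theta$ and $y$. Outside $\Omega$,

$$\tilde\theta-E(\theta\mid y)=\big(\sigma^2\xi/\tau^2,\ \mathbf 1\{\eta>1\}\big).$$

By (2) and the Cauchy–Schwarz Inequality,

$$\begin{aligned}E\|h\|^2&\le4E\big[\|\tilde\theta-E(\theta\mid y)\|^2;\ h\ne0\big]\\&\le4\big[\tau^{-2}P(|\eta|\ge s_0)+P(\eta\ge1+s_0)\big]\le8\tau^{-2}e^{-s_0^2/(2\sigma^2)}.\end{aligned}$$

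On the other hand, the contribution of $G$ alone gives

$$E\|h\|^2\ge c\,\tau^{-1}e^{-(s_0^2+1/4)/(2\sigma^2)}=c\,\tau^{-3/2}e^{-s_0^2/(2\sigma^2)},$$

with $c$ independent of $\sigma$. These two bounds are incompatible as $\sigma\to0$. □

**Remark.** The cones (5) with $m\ge2$ all satisfy the hypothesis of Lemma 2. On these cones $\tilde\theta$ is inadmissible with $\sigma$ unknown, even when Theorem 2 rules out shrinkage towards the target.
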